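# Routing Fixed Adaptors over a Shared Base: Softmax Can Be Doubly Exponentially Slow on Convex Losses, and the Z-Loss Repairs It

Claude

*Autonomous unpublished manuscript*

## Abstract

In a federated mixture of adaptors, $K$ clients share a base model, and each learns a router over $C$ adaptors by gradient descent on softmax logits. We ask whether this procedure finds good routers when the adaptors are fixed and the losses are smooth and convex. In the worst case it takes doubly exponential time. For every $C\ge3$ we construct strongly convex losses, with parameters polynomial in $C$ and $K$, on which training from uniform routers with exact gradients and any common step-size schedule bounded by one needs $(CK)^{(C-1)^K}$ steps to reach error of order $K^{-3}$. We then show that the router z-loss, a penalty introduced for numerical stability, removes the slowdown without changing the minimizers. With bounded gradients and a large enough constant penalty weight, we obtain the convex local SGD rate plus a router term that is independent of $K$. Without noise, this term is $O(C\log T/T)$. When the adaptors move, each router still has regret $O(\sqrt{CT\log T})$. The same holds in expectation, up to an additive $O(C^{3/2}\log T)$, if only one adaptor's bounded loss is observed per step.

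## 1 Introduction

Clients in federated learning often need different models but have too little data to train them alone. FLoRAL [1] addresses this with a shared base model, $C$ shared adaptors, and one mixture vector per client, called the *router*. The router is the softmax of $C$ logits, and the logits are trained by gradient descent along with everything else.

The router is the part that the existing theory does not cover. The main theorem of [1] concerns a different router update and assumes that the router's error decays. The implemented update is related to the analyzed one by an approximation, which points to high curvature as the main danger. In the experiments of [1], learned routers sometimes fall far behind the true ones, with 46.0% against 87.6% accuracy on one task.

We study the implemented update, starting with the case that should be easiest. If the adaptors are fixed and the losses are convex, then the objective is jointly convex in the base model and all the mixtures. Only the softmax is non-convex.

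We find that each router accumulates evidence at a speed inversely proportional to its partition function $Z=\sum_c e^{\theta_c}$. Gradient descent preserves the sum of the logits, so $Z$ grows whenever adaptors are discarded. Through the base model, a slow client can keep a second client moving in the wrong direction, and the second client is then slower still. The z-loss [2] penalizes $(\log Z)^2$, which keeps all routers at nearly the same speed.

**Contributions.** Smoothness, adaptor gradients and the diameter of the adaptors are normalized to one throughout.

1. With fixed adaptors and a common step size of at most one, plain softmax routers can need a number of steps that is doubly exponential in the number of clients. This holds for three adaptors, strongly convex losses and exact gradients (Theorem 4.4).
2. With fixed adaptors and convex losses, the z-loss gives global convergence at the local SGD rate, plus a router term that does not depend on $K$. Nothing is assumed about the router's trajectory (Theorem 4.5).
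3. With arbitrarily moving adaptors, a z-loss router competes with the best fixed mixture (Theorem 4.6). Without the penalty, every constant step size in $(0,1]$ has linear worst-case regret when $C\ge3$ (Corollary C.2).
4. With losses in $[0,1]$ and one sampled adaptor per step, the z-loss gives regret $O(\sqrt{CT\log T}+C^{3/2}\log T)$. It gives logarithmic regret when the best adaptor leads by a known gap (Theorem 5.1).

We do not prove global convergence of the adaptors themselves.

## 2 Related Work

**Personalization.** IFCA [3] assigns clients to clusters, and its guarantee needs a good initialization. FedEM [4] and partial personalization [5] come with stationarity guarantees. For a softmax router, stationarity says little, because the gradient is small near every vertex of the simplex. We treat local steps with the averaged iterates of Stich [6].

**Softmax gradient methods.** Softmax policy gradient converges asymptotically [7], at a $1/t$ rate whose constant depends on the trajectory [8]. Li et al. [9] show that it can need time doubly exponential in the horizon of a Markov decision process. We borrow their idea of a chain in which each link raises a delay to a power. Their objective is not convex in the policy, whereas ours is jointly convex in the base and the mixtures. Recent works study polarization [10] and recovery from the boundary of the simplex [11, 12]. The conservation of the logit sum is well known, and the variables $e^{-\theta_c}$ appear in [10, 13]. For stochastic bandits with gap $\Delta$, Lattimore [13] shows in a diffusion model that plain softmax updates can require a step size of order $\Delta^2$. With the z-loss, order $\min\{\Delta,C^{-1/2}\}$ suffices.

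**The z-loss.** Zoph et al. [2] proposed the router z-loss to stabilize large mixtures of experts. It is also reported to improve quality [14], and Kim [15] studies the geometry of its gradient. We know of no earlier published convergence rate or regret bound for it.

**Mirror descent.** Gradient flow under the parameterization $x=e^\theta$ is mirror flow with the log-barrier [16]. Our potential is the one used for log-barrier online learning [17, 18]. The softmax normalization breaks this correspondence, and we show that the z-loss restores it closely enough. Other remedies change the optimizer or the solution. Exponentiated gradient [19] has a better dependence on $C$ than our bounds, but it is not gradient descent on the logits. A log-barrier penalty [7] biases the minimizer.

## 3 Preliminary

**Notation.** Superscripts $k\in[K]$ index clients, and subscripts $c\in[C]$ index adaptors, with $C\ge2$. The simplex is $\Delta^{C-1}$, its vertices are $e_c$, and $\odot$ is the entrywise product. Norms are Euclidean. For a horizon of $T$ steps we write
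$$D:=C\log(5T).$$

### 3.1 Federated Mixture Learning

Client $k$ has a loss $f^k(u,a)$, where $u$ is the base model and $a$ is an adaptor. Let $A$ be the matrix with columns $a_1,\dots,a_C$. With equal client weights, the weight-mixing objective of [1] is
$$F(u,\pi)=\frac1K\sum_{k=1}^K f^k(u,A\pi^k),\qquad \pi^k\in\Delta^{C-1}.\tag{FML}$$
The loss-mixing objective (MFL) uses $\sum_c\pi^k_cf^k(u,a_c)$ in place of $f^k(u,A\pi^k)$. We assume nothing about the form of the adaptors, so they may have low rank.

### 3.2 Softmax Routers and the Z-Loss

Write $\pi=\operatorname{Softmax}(\theta)$ and define
$$z(\theta)=\log\Big(\frac1C\sum_ce^{\theta_c}\Big).$$
The z-loss is $\frac\lambda2z(\theta)^2$. This is the penalty of [2] after a shift of all logits by $\log C$. Every positive $\pi$ has logits with $z=0$, so the penalty favors no mixture over another.

Let $g_t$ be the gradient of the loss with respect to $\pi$. A gradient step on the logits is
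$$\theta_{t+1}=\theta_t-\eta\,\pi_t\odot\big(r_t+\lambda z(\theta_t)\mathbf 1\big),\qquad r_t=g_t-\langle\pi_t,g_t\rangle\mathbf 1,\qquad\theta_0=0.\tag{1}$$
The plain router is the case $\lambda=0$.

## 4 Analysis

**Local SGD.** In each step, every client computes a stochastic gradient $(\hat g_u,\hat g_a)$ of $f^k$ at $(u^k_t,A\pi^k_t)$. It applies (1) with $g_t=A^\top\hat g_a$, and it updates its copy of the base with step size $\gamma$. The copies are averaged every $H$ steps, and $\bar u_t$ denotes their mean. Appendix A lists the procedure. With $\lambda=0$ and $\gamma=\eta$, it is the algorithm of [1] with fixed adaptors, persistent routers and full participation.

**Assumption 4.1 (Convexity and smoothness).** Each $f^k$ is convex and $1$-smooth.

**Assumption 4.2 (Bounded adaptors and gradients).** We have $\|a_c-a_{c'}\|\le1$ for all $c,c'$. At every point $(u,A\pi)$, almost surely $\|\hat g_a\|\le1$.

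**Assumption 4.3 (Bounded variance).** Given the past, the stochastic gradients are unbiased, are independent across clients, and have variance at most $\sigma^2$.

Let $(u^*,\pi^*)$ be a minimizer of $F$, which we assume to exist, and let $F^*$ be its value.

**Theorem 4.4 (Plain routers).** *Let $C\ge3$ and $K\ge1$. There are fixed adaptors in $\mathbb R^2$ and losses on $\mathbb R^{K+1}\times\mathbb R^2$ that satisfy Assumptions 4.1–4.3 with $\sigma=0$, and for which the following hold.*

1. *Each $f^k$ is $1/\mathrm{poly}(C,K)$-strongly convex, and $\|u^*\|\le\mathrm{poly}(C,K)$.*
2. *Run the algorithm with $\lambda=0$ from $u_0=0$, with any $H$ and any step sizes $0\le\gamma_t\le\eta_t\le1$. Then*
$$\min_\pi F(\bar u_t,\pi)-F^*\ge2^{-12}K^{-3}\qquad\text{for all }t\le(CK)^{(C-1)^K}.$$
*The same bound holds for any average of these iterates.*

To see the cause, note that for $\lambda=0$ update (1) gives, to first order,
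$$e^{-\theta_{t+1,c}}\approx e^{-\theta_{t,c}}+\frac{\eta}{Z_t}\,r_{t,c}.$$
Convexity controls the sum of the clients' linearized errors with equal weights. The routers instead accumulate these errors with the weights $1/Z^k_t$, which can differ enormously across clients and over time. The z-loss holds these weights near $1/C$.

**Theorem 4.5 (Z-loss routers).** *Let the adaptors be fixed, and let Assumptions 4.1–4.3 hold. If $H>1$, assume also that $\|\hat g_u\|\le G$. Let $\lambda\ge8$, $\eta\le1/(24\lambda)$, $\gamma\le1/8$ and $R=\|u_0-u^*\|$. The average $(\hat u,\hat\pi)$ of $(\bar u_t,\pi_t)$ over $t<T$ satisfies*
$$\mathbb EF(\hat u,\hat\pi)-F^*\le\frac{4R^2}{\gamma T}+\frac{4\gamma\sigma^2}{K}+68\gamma^2G^2(H-1)^2+\frac{8D}{\eta T}+48\eta\sigma^2 .$$
*With $\lambda=8$ and tuned step sizes, this is*
$$\mathcal O\bigg(\underbrace{\frac{R^2}{T}+\frac{\sigma R}{\sqrt{KT}}+\Big(\frac{G(H-1)R^2}{T}\Big)^{2/3}}_{\text{base model}}+\underbrace{\frac DT+\sigma\sqrt{\frac DT}}_{\text{routers}}\bigg).$$

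The first three terms are the convex local SGD rate, so the base model keeps its variance reduction from all $K$ clients. On the instance of Theorem 4.4 with $H=1$, adding the penalty lowers the required number of steps from doubly exponential to $\mathrm{poly}(C,K)$.

We next let the base and the adaptors change by any rule.

**Theorem 4.6 (Moving adaptors).** *Let $\eta=\min\{1/48,\sqrt{D/T}/10\}$ and $\lambda=1/(24\eta)$. For every sequence with $\max_cg_{t,c}-\min_cg_{t,c}\le1$ and every $q\in\Delta^{C-1}$, update (1) satisfies*
$$\sum_{t<T}\langle g_t,\pi_t-q\rangle\le21\sqrt{DT}.$$
*In particular, suppose that a client's base $u_t$ and adaptors $A_t$ are determined by the past, and that Assumptions 4.1–4.3 hold at every step. Then*
$$\frac1T\sum_{t<T}\mathbb E\big[f^k(u_t,A_t\pi_t)-f^k(u_t,A_tq)\big]\le21\sqrt{D/T}.$$

For a client that belongs to one cluster, we can also bound the router's error itself.

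**Corollary 4.7 (Router error).** *In the setting of the second part of Theorem 4.6, let $f^k$ be $\mu$-strongly convex. Suppose that $a_{c,t}$ stays at distance at least $\delta>0$ from the convex hull of the other adaptors. Put $\nu=\mu\delta^2/4$, and use $\eta=\nu/204$ and $\lambda=1/(24\eta)$. Then*
$$\frac1T\sum_{t<T}\mathbb E(1-\pi_{t,c})^2\le\frac{408D}{\nu^2T}+\frac4{\nu T}\sum_{t<T}\mathbb E\big[f^k(u_t,a_{c,t})-\min f^k\big].$$

Thus the time-averaged squared error of the router is $\tilde{\mathcal O}(1/T)$ plus a multiple of the error of its own cluster's model. A decay of this kind is a hypothesis in [1].

The upper bounds are proved in Appendix B and the lower bound in Appendix C.

## 5 Practical Implementation

**Adding the penalty.** Each client adds $\frac\lambda2z(\theta^k)^2$ to its local loss. This costs $O(C)$ operations per step and no communication. Our conditions on $\lambda$ refer to normalized losses, and we make no claim for smaller weights.

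**Stateless clients.** A client may relearn its router from $n$ fresh samples while the model is held fixed. By Theorem 4.6 and convexity, its averaged router has expected excess risk at most $21\sqrt{C\log(5n)/n}$ over the best mixture.

**One forward pass for (MFL).** Evaluating (MFL) takes $C$ forward passes, which is why [1] moves the mixture inside the loss. For the router, one pass is enough. Let $\ell_t\in[0,1]^C$ hold the losses of the adaptors. The client draws $c_t\sim\pi_t$, observes only $\ell_{t,c_t}$, and sets
$$\theta_{t+1}=\theta_t-\eta\big(\ell_{t,c_t}(e_{c_t}-\pi_t)+\lambda z(\theta_t)\pi_t\big).\tag{2}$$
This is the gradient bandit algorithm with a z-loss. The vector $\ell_t$ may depend on the past. Given the past, it must be independent of $c_t$.

**Theorem 5.1 (Sampled adaptors).** *Run (2) from $\theta_0=0$ with $\lambda=1/(24\eta)$, and let $\mathrm{Reg}_j=\mathbb E\sum_{t<T}(\ell_{t,c_t}-\ell_{t,j})$.*

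1. *If $\eta=\min\{1/(48\sqrt C),\sqrt{D/T}/10\}$, then $\mathrm{Reg}_j\le21\sqrt{DT}+48\sqrt C\,D$ for every $j$.*
2. *Suppose that $\mathbb E[\ell_{t,c}-\ell_{t,j}\mid\text{past}]\ge\Delta>0$ for all $t$ and all $c\ne j$. If $\eta\le\min\{1/(48\sqrt C),\Delta/204\}$, then $\mathrm{Reg}_j\le2D/\eta$.*

For $T\ge CD$, the first bound is within a factor $O(\sqrt{\log T})$ of the minimax lower bound [20]. For $\Delta\le C^{-1/2}$, the largest allowed step in the second bound gives regret $O(C\log T/\Delta)$.

## 6 Conclusion

With fixed adaptors and a shared base, convexity does not make plain softmax routers efficient. Controlling their partition functions does. Several questions remain open.

- Does joint training of low-rank adaptors and z-loss routers converge globally under natural conditions?
- Does the lower bound persist when the adaptors are trained, or under coordinate-wise optimizers such as Adam?
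- Is doubly exponential time the worst case for plain routers?
- Do the guarantees extend to routers that depend on the input?

## A Algorithm

Start from $u^k_0=u_0$ and $\theta^k_0=0$. For $t=0,\dots,T-1$, every client $k$ does the following.

1. Set $\pi^k_t=\operatorname{Softmax}(\theta^k_t)$, and compute $(\hat g_u,\hat g_a)$ at $(u^k_t,A\pi^k_t)$.
2. Update $\theta^k$ by (1) with $g_t=A^\top\hat g_a$.
3. Set $u^k_{t+1}=u^k_t-\gamma\hat g_u$.
4. If $H$ divides $t+1$, replace $u^k_{t+1}$ by its average over the clients.

## B Proofs

We treat updates (1) and (2) together. Both have the form $\theta'=\theta-d$ with $d_c=\eta\pi_c(r_c+\lambda z)$.

- In the *full* case, $|r_c|\le1$, and we assume $\lambda\ge2$. This covers the algorithm above, where $r_c=\langle\hat g_a,a_c-A\pi\rangle$.
- In the *sampled* case, $r_c=\ell_{t,c_t}(\mathbf 1\{c=c_t\}/\pi_c-1)$, and we assume $\lambda\ge2\sqrt C$.

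In both cases we assume $\eta\lambda\le1/24$. The parameters in all our upper bounds meet these conditions. Let $\mathbb E_t$ denote expectation given the past. Both cases satisfy
$$\langle\pi,r\rangle=0,\qquad r_c\ge-1,\qquad|\pi_cr_c|\le1,\qquad\mathbb E_t|r_c|\le2 .$$

### B.1 Bounding descent

**Lemma B.1 (Partition function).** *At every step, $|z|\le1$ and $|d_c|\le1/16$.*

*Proof.* Initially $z=0$. If $|z|\le1$, then $|d_c|\le\eta(1+\lambda)\le1/16$. Since $z'-z=\log\sum_c\pi_ce^{-d_c}$, we get $|z'-z|\le1/16$. It remains to show that $z$ cannot move away from zero when $|z|\ge1/2$.

If $z\ge1/2$, then $r_c+\lambda z\ge0$ for all $c$, so $z'\le z$. If $z\le-1/2$, Jensen's inequality gives
$$z'-z\ge-\sum_c\pi_cd_c\ge\eta\Big(\frac\lambda2\|\pi\|^2-\sum_c\pi_c^2r_c\Big).$$
In the full case, the last sum is at most $\|\pi\|^2$. In the sampled case, it is at most $\pi_{c_t}\le\|\pi\|\le\sqrt C\|\pi\|^2$. In both cases $z'\ge z$. ∎

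For $q\in\Delta^{C-1}$, define
$$\Psi_q(\theta)=\sum_c\big(Cq_ce^{-\theta_c}+\theta_c\big),\qquad\rho=-\langle q,r\rangle,\qquad Q=\sum_cq_c\pi_cr_c^2 .$$
In the full case, $\rho=\langle g,\pi-q\rangle$.

**Lemma B.2 (Descent bound).** *At every step,*
$$\frac{\Psi_q(\theta')-\Psi_q(\theta)}\eta\le-e^{-z}\rho-\frac\lambda4z^2+6\eta Q.\tag{3}$$
*Moreover, for every real $x$,*
$$-e^{-z}x-\frac\lambda4z^2\le-x+\frac4\lambda x^2.\tag{4}$$

*Proof.* We use the identities $Ce^{-\theta_c}\pi_c=e^{-z}$ and $\sum_cd_c=\eta\lambda z$, together with $e^{d_c}-1\le d_c+d_c^2$. They give
$$\begin{aligned}\Psi_q(\theta')-\Psi_q(\theta)&\le\sum_cCq_ce^{-\theta_c}(d_c+d_c^2)-\eta\lambda z\\&=-\eta e^{-z}\rho-\eta\lambda z(1-e^{-z})+\eta^2e^{-z}\sum_cq_c\pi_c(r_c+\lambda z)^2 .\end{aligned}$$
For $|z|\le1$ we have $z(1-e^{-z})\ge z^2/2$. The last term is at most $6\eta^2Q+6\eta^2\lambda^2z^2$, and $6\eta\lambda\le1/4$. This proves (3).

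For (4), note that $|1-e^{-z}|\,|x|\le2|z||x|\le\lambda z^2/4+4x^2/\lambda$. ∎

**Lemma B.3 (Range of the potential).** *We have $\Psi_q(\theta_0)-\mathbb E\Psi_q(\theta_T)\le D$. In the full case this holds without the expectation.*

*Proof.* One step increases $e^{-\theta_c}$ by at most
$$2e^{-\theta_c}|d_c|=\frac{2\eta}Ce^{-z}|r_c+\lambda z|.$$
The conditional expectation of this quantity is at most $e\eta(2+\lambda)\le1/2$. In the full case the same bound holds surely. Hence $\mathbb Ee^{-\theta_{T,c}}\le1+T/2$, and Jensen's inequality gives $-\mathbb E\theta_{T,c}\le\log(1+T/2)$. Finally, $\Psi_q(0)=C$, $\Psi_q(\theta_T)\ge\sum_c\theta_{T,c}$, and $1+\log(1+T/2)\le\log(5T)$. ∎

### B.2 Convergence rates

**Proof of Theorem 4.5.** Fix a step and a client. Let $w=(u^k,A\pi^k)$ and $w^*=(u^*,A\pi^{*k})$, and let $\nabla$ and $\nabla^*$ be the gradients of $f^k$ at these points. Define
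$$B=\langle\nabla-\nabla^*,w-w^*\rangle,\qquad P=\langle\nabla^*_a,A(\pi^k-\pi^{*k})\rangle .$$
Convexity and smoothness give $\|\nabla-\nabla^*\|^2\le B$.

Write $\operatorname{avg}$ for the mean over clients. Optimality gives $\operatorname{avg}\nabla^*_u=0$. It also gives $\langle\nabla^*_a,a_c-A\pi^{*k}\rangle\ge0$ for all $c$, with equality on the support of $\pi^{*k}$. Together with Assumption 4.2, this implies $0\le P\le1$.

*The router.* Take $q=\pi^{*k}$, and let $\bar\rho=\mathbb E_t\rho=\langle\nabla_a,A(\pi^k-\pi^{*k})\rangle$. Then $|\bar\rho-P|\le\sqrt B$, so
$$e^{-z}\bar\rho=\bar\rho+(e^{-z}-1)P+(e^{-z}-1)(\bar\rho-P)\ge\bar\rho-(1-e^{-1})P-\frac B2-2z^2 .$$
For $c$ in the support of $q$, we have $\mathbb E_tr_c=\langle\nabla_a-\nabla_a^*,a_c-A\pi^k\rangle-P$. Hence $\mathbb E_tQ\le\sigma^2+2B+2P$. Since $\lambda\ge8$ and $12\eta\le1/16$, inequality (3) yields
$$\frac{\mathbb E_t\Psi_q(\theta')-\Psi_q(\theta)}\eta\le-\bar\rho+\frac34P+\frac9{16}B+6\eta\sigma^2.\tag{5}$$

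*The base.* Each local copy is within $\xi:=2\gamma G(H-1)$ of $\bar u$, where $\xi=0$ if $H=1$. Because $\operatorname{avg}\nabla_u^*=0$, we have $\|\operatorname{avg}\nabla_u\|^2\le\operatorname{avg}B$ and
$$\frac{\mathbb E_t\|\bar u'-u^*\|^2-\|\bar u-u^*\|^2}{2\gamma}\le-\operatorname{avg}\langle\nabla_u-\nabla^*_u,\bar u-u^*\rangle+\frac\gamma2\operatorname{avg}B+\frac{\gamma\sigma^2}{2K}.\tag{6}$$
By the definitions, $\langle\nabla_u-\nabla_u^*,u^k-u^*\rangle=B+P-\bar\rho$. Replacing $u^k$ by $\bar u$ changes this by at most $\xi\sqrt B\le B/8+2\xi^2$.

*Combining the two.* Let
$$V_t=\frac{\|\bar u_t-u^*\|^2}{2\gamma}+\frac1\eta\operatorname{avg}\Psi_{\pi^{*k}}(\theta^k_t).$$
Add (6) to the average of (5). The terms in $\bar\rho$ cancel, and $\gamma/2\le1/16$, so
$$\mathbb E_tV_{t+1}-V_t\le-\frac14\operatorname{avg}(B+P)+2\xi^2+\frac{\gamma\sigma^2}{2K}+6\eta\sigma^2.\tag{7}$$

It remains to bound the optimality gap. The function $b(v)=f^k(v)-f^k(w^*)-\langle\nabla^*,v-w^*\rangle$ is $1$-smooth, and convexity gives $b(w)\le B$. Thus
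$$b(\bar u,A\pi^k)\le B+\xi\sqrt B+\xi^2/2\le2B+\xi^2 .$$
Using $\operatorname{avg}\nabla_u^*=0$ once more,
$$F(\bar u,\pi)-F^*=\operatorname{avg}\big(b(\bar u,A\pi^k)+P\big)\le2\operatorname{avg}(B+P)+\xi^2 .$$
By Lemma B.3, $V_0-\mathbb EV_T\le R^2/(2\gamma)+D/\eta$. Sum (7) over $t<T$, multiply by $8/T$, and apply the convexity of $F$. This gives the stated bound, since $17\xi^2=68\gamma^2G^2(H-1)^2$.

For the tuned rate, take
$$\gamma=\min\Big\{\frac18,\ \frac{R\sqrt K}{\sigma\sqrt T},\ \Big(\frac{R^2}{G^2(H-1)^2T}\Big)^{1/3}\Big\},\qquad\eta=\min\Big\{\frac1{192},\ \frac1\sigma\sqrt{\frac DT}\Big\}.\qquad∎$$

**Proof of Theorem 4.6.** Here $4/\lambda=96\eta$. Combining (3), (4) and Lemma B.3 gives
$$\sum_{t<T}\rho_t\le\frac D\eta+96\eta\sum_{t<T}\rho_t^2+6\eta\sum_{t<T}Q_t.\tag{8}$$
Since $|\rho_t|\le1$ and $Q_t\le1$, the right side is at most $D/\eta+102\eta T$. For $\eta=\sqrt{D/T}/10$, this is at most $21\sqrt{DT}$. If instead $\eta=1/48$, then $T\le4.8\sqrt{DT}$ and the claim is trivial. The second statement follows from convexity and unbiasedness. ∎

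**Proof of Corollary 4.7.** Take $q=e_c$ in (8). Both $\rho_t^2$ and $Q_t$ are at most $r_{t,c}^2\le(1-\pi_{t,c})^2$. Therefore
$$\sum_t\rho_t\le\frac{204D}\nu+\frac\nu2\sum_t(1-\pi_{t,c})^2.$$
Let $E_t=f^k(u_t,a_{c,t})-\min f^k$. The separation gives $\|A_t\pi_t-a_{c,t}\|\ge\delta(1-\pi_{t,c})$. Apply strong convexity at $(u_t,A_t\pi_t)$ and at $(u_t,a_{c,t})$, together with $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$. This gives
$$\nu(1-\pi_{t,c})^2\le f^k(u_t,A_t\pi_t)-\min f^k+E_t\le\mathbb E_t\rho_t+2E_t .$$
Take expectations, sum over $t$, and rearrange. ∎

**Proof of Theorem 5.1.** Take $q=e_j$. Then $\bar\rho_t:=\mathbb E_t\rho_t=\mathbb E_t\langle\ell_t,\pi_t-e_j\rangle$. Hence $\mathrm{Reg}_j=\mathbb E\sum_t\bar\rho_t$ and $|\bar\rho_t|\le1-\pi_{t,j}$. Also,
$$\mathbb E_tQ_t\le\pi_{t,j}\,\mathbb E_t\big(\mathbf 1\{c_t=j\}/\pi_{t,j}-1\big)^2=1-\pi_{t,j}.$$
Take conditional expectations in (3), and then apply (4) with $x=\bar\rho_t$. With Lemma B.3, we obtain
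$$\mathrm{Reg}_j\le\frac D\eta+102\eta\,\mathbb E\sum_{t<T}(1-\pi_{t,j}).$$
Bounding the sum by $T$ proves the first part. In the second part, $1-\pi_{t,j}\le\bar\rho_t/\Delta$, so the last term is at most $\mathrm{Reg}_j/2$. ∎

## C The Lower Bound with Weight Sharing

### C.1 Construction

Set
$$\kappa=\frac1{8K},\qquad\alpha=\kappa^3,\qquad M=\frac{96C^2}{\alpha\kappa},\qquad N=2M^{3/2},\qquad\mu=\frac\alpha{N^2}.$$
The adaptors are $a_1=(\frac12,0)$, $a_2=(0,0)$ and $a_3=\dots=a_C=(0,\frac12)$. Write a mixed adaptor as $\frac12(p,s)$, so that $p=\pi_1$ and $s=\sum_{c\ge3}\pi_c$. The base is $u=(x_0,\dots,x_K)$.

Put $\psi=1-x_0/N$. Let $w_0=\frac34-\psi$, and let $w_k=x_k$ for $k\ge1$. Define the affine functions
$$I_k=w_{k-1}-p-\kappa(1-s),\qquad O_k=p-\kappa-\psi-x_k,\qquad\zeta=1-p-s-\frac s{C-2}.$$
Let $\varphi(0)=0$ and $\varphi'(v)=\min\{\max\{v,0\},1\}$. The losses are
$$f^k=\frac1{16}\Big[\alpha p+\varphi(\psi)+\varphi(I_k)+\varphi(O_k)+\frac\mu2\big(\|u\|^2+p^2+\zeta^2\big)\Big].$$
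The input $I_k$ asks client $k$ to use adaptor 1 once $w_{k-1}$ has risen. The output $O_k$ passes this request to the next client through $x_k$.

*Regularity.* In the variables $(u,a)$, the gradients of $\psi$, $I_k$ and $O_k$ have squared norms at most $1$, $6$ and $6$. The Hessian of the quadratic term lies between $\mu I$ and $24\mu I$. Hence $f^k$ is $1$-smooth and $\mu/16$-strongly convex. Also, $\|\nabla_af^k\|\le1$ at every mixed adaptor.

*The optimum.* Take $x_0=N$ and $x_k=\frac34-2k\kappa$, and give client $k$ the router with $s=0$ and $p=x_k+\kappa$. All the $\varphi$ terms vanish, so
$$16F^*\le\alpha+\mu N^2=2\alpha .$$
Every term of $F$ is nonnegative. Thus $\frac\mu2\|u^*\|^2\le2\alpha$, that is, $\|u^*\|\le2N$. This proves part 1 of Theorem 4.4.

*Points with $x_K=0$.* For any routers, the sum of the inputs and outputs telescopes, and
$$\sum_k(I_k+O_k)+(K+1)\psi\ge\frac34-2K\kappa=\frac12 .$$
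The coefficients on the left sum to at most $4K$. So one of $I_k$, $O_k$ and $\psi$ is at least $\kappa$, and $16KF\ge\varphi(\kappa)=\kappa^2/2$. Since $16KF^*\le2K\alpha=\kappa^2/4$,
$$x_K=0\quad\Longrightarrow\quad\min_\pi F(u,\pi)-F^*\ge\frac{\kappa^2}{64K}=2^{-12}K^{-3}.\tag{9}$$

### C.2 Analysis

Put $\varepsilon_t=\eta_t/16$ and $\tau_t=\sum_{i<t}\varepsilon_i$. Logits $3,\dots,C$ stay equal by symmetry, so $\zeta=\pi_2-\pi_3$.

Consider client $k$ while $O_k\le0$. Adding a constant to all entries of $g$ does not change (1). The router therefore follows
$$\theta_{t+1}=\theta_t-\varepsilon_t\pi_t\odot r_t,\qquad g_1=\alpha+\mu p-v_t,\quad g_2=\mu\zeta,\quad g_c=\kappa v_t-\frac{\mu\zeta}{C-2}\ \ (c\ge3),\tag{10}$$
where $v_t=\varphi'(I_k)\in[0,1]$.

**Lemma C.1 (Delay amplification).** *Let $S\ge M^3$. Let $\theta$ follow (10) from $\theta_0=0$, for any sequence $v_t\in[0,1]$ that vanishes whenever $\tau_t\le S$. Then $p_t\le1/3$ when $\tau_t\le M^3$, and $p_t\le\kappa$ when $M^3<\tau_t\le(S/M)^{C-1}$.*

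*Proof.* The logits sum to zero, and $|r_c|\le2$. Put $y_c=e^{-\theta_c}$ and $h_t=\varepsilon_t/Z_t$. From $e^x\ge1+x$,
$$y_{t+1,c}\ge y_{t,c}+h_tr_{t,c}.\tag{11}$$

*Step 1: $\theta_2\ge\theta_3$ at all times.* Suppose that $\omega=\theta_2-\theta_3\ge0$. Then $0\le\zeta\le\omega$, and
$$\omega'=\omega+\varepsilon\big(\pi_3(g_3-g_2)-\zeta r_2\big)\ge\omega-\varepsilon(2\mu+2)\zeta\ge0 .$$
Consequently, whenever $y_1\ge1$, the logit $\theta_2$ is the largest and is nonnegative. In that case $p\le1/y_1$ and $1-s\ge\pi_2\ge1/C$.

*Step 2: adaptor 1 is suppressed while the client waits.* Let $t_0$ be the first step with $\tau_t>S$. Before $t_0$ we have $v_t=0$, so $\theta_2=\theta_3=-\theta_1/(C-1)$. Inductively, $p\le1/C$, $r_1\ge\alpha/2$, and $y_1$ does not decrease. Moreover, $Z\le Cy_1^{1/(C-1)}$.

By (11) and convexity, each step increases $y_1^{C/(C-1)}$ by at least $\varepsilon_t\alpha/(2C)$. Thus
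$$y_{t,1}\ge\Big(\frac{\alpha\tau_t}{2C}\Big)^{(C-1)/C}\qquad\text{for }t\le t_0 .$$
The right side is at least $M$ once $\tau_t\ge M^3$. This proves the lemma for $t\le t_0$. It also shows that
$$y_{t_0,1}\ge\Lambda:=\Big(\frac{\alpha S}{2C}\Big)^{(C-1)/C}\ge M,\qquad y_{t_0,3}\le1 .$$

*Step 3: adaptor 1 cannot recover unless adaptors $3,\dots,C$ are suppressed.* Let $t_2>t_0$ be the first step with $y_1<\Lambda/2$. On $[t_0,t_2)$ we have $p\le2/M\le\kappa$. We may therefore assume that $t_2$ exists, and it suffices to show that $\tau_{t_2}>(S/M)^{C-1}$.

Let $t_1\in[t_0,t_2)$ be the last step with $y_1\ge\Lambda$. On $[t_1,t_2)$, Step 1 and $\mu\le\alpha/M$ give
$$\begin{aligned}r_1&=(1-p)(\alpha+\mu p-v)-\kappa vs-\mu\zeta^2\ \ge\ \frac\alpha2-2v,\\ r_3&=\kappa v(1-s)-p(\alpha+\mu p-v)-\frac{\mu\zeta}{C-2}-\mu\zeta^2\ \ge\ \frac{\kappa v}C-\frac{6\alpha}M .\end{aligned}$$
Let $V=\sum h_tv_t$ and $W=\sum h_t\alpha$, with both sums over $[t_1,t_2)$. Inequality (11) for $c=1$ gives $W/2-2V<-\Lambda/2$. Hence $V>\Lambda/4$ and $W<4V$. Inequality (11) for $c=3$ then gives
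$$y_{t_2,3}\ge\frac{\kappa V}C-\frac{24V}M\ge\frac{\kappa V}{2C}>2Y,\qquad\text{where }Y:=\frac{\kappa\Lambda}{16C}\ge1 .$$

*Step 4: this suppression is slow.* Let $t_3\in[t_0,t_2)$ be the last step with $y_3\le Y$. Between $t_3$ and $t_2$, the logit $\theta_3$ falls by more than $\log2$. Step $t_3$ accounts for at most $1/8$ of this fall. For $t_3<t<t_2$, the zero sum of the logits gives
$$\pi_3\le e^{\theta_3-\theta_2}=\frac1{y_1y_3^{C-1}}\le\frac2{\Lambda Y^{C-1}} .$$
Each such step lowers $\theta_3$ by at most $2\varepsilon_t\pi_3$. Since $\log2-1/8>1/2$,
$$\tau_{t_2}>\frac{\Lambda Y^{C-1}}8=\frac18\Big(\frac{\alpha\kappa S}{32C^2}\Big)^{C-1}\ge\Big(\frac SM\Big)^{C-1}.$$
The last inequality uses $3^{C-1}\ge8$. ∎

**Proof of Theorem 4.4, part 2.** The terms $\varphi(I_1)$ and $\varphi(O_k)$ can only decrease $x_0$. Since $\gamma_t\le\eta_t$, a local step from $x_0\le N$ gives
$$x_0'\le(x_0)_++\frac{\varepsilon_t\,(N-(x_0)_+)}{N^2}.$$
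Averaging preserves upper bounds, so every local copy has $x_0\le\min\{N,\tau_t/N\}$. Hence $\psi\ge0$ always, and $\psi\ge3/4$ while $\tau_t\le M^3$.

Define $S_1=M^3$ and $S_{k+1}=(S_k/M)^{C-1}$. By induction, $\log_MS_k\ge2+(C-1)^{k-1}$. We claim that client $k$ has $I_k\le0$ at every step with $\tau_t\le S_k$. For $k=1$, this follows from $\psi\ge3/4$.

Assume the claim for $k$. We show by induction on $t$ that client $k$ has $O_k\le0$ whenever $\tau_t\le S_{k+1}$. Suppose that this has held at all earlier steps.

- The coordinate $x_k$ is still zero in every local copy. Indeed, it enters only $\varphi(O_k)$, the quadratic term and, if $k<K$, the term $\varphi(I_{k+1})$. When $x_k=0$ we have $I_{k+1}\le0$, so all of its partial derivatives have vanished so far.
- The router of client $k$ has followed (10), so Lemma C.1 applies with $S=S_k$. Either $p\le1/3$ and $\psi\ge3/4$, or $p\le\kappa$ and $\psi\ge0$. In both cases $O_k=p-\kappa-\psi\le0$.

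This completes the induction on $t$. In particular, $x_k=0$ whenever $\tau_t\le S_{k+1}$, which proves the claim for $k+1$.

Taking $k=K$, we find that $x_K=0$ whenever $\tau_t\le S_{K+1}$. We have $\tau_t\le t$ and
$$S_{K+1}\ge M^{(C-1)^K}\ge(CK)^{(C-1)^K}.$$
So all the iterates in question, and all their averages, have $x_K=0$. The theorem follows from (9). ∎

The same lemma shows that Theorem 4.6 fails without the penalty.

**Corollary C.2 (Linear regret).** *For each $C\ge3$ there is $b_C>0$ with the following property. For every $T$ and every constant $\eta\in(0,1]$, some sequence allowed in Theorem 4.6 gives update (1) with $\lambda=0$ regret at least $b_CT$.*

*Proof.* Use the constants above with $K=1$. If $\eta T<64M^3$, take $g_t=-e_1$. The logits stay bounded by $64M^3$, so the regret against $e_1$ in each step, which equals $1-p_t$, is at least a constant depending on $C$.

Otherwise, take the vectors in (10) divided by $16$, with $v_t=\mathbf 1\{t>T/4\}$. Lemma C.1 applies with $S=\tau_T/4\ge M^3$, and $(S/M)^{C-1}\ge\tau_T$. Hence $p_t\le1/8$ for $T/4<t<T$. The regret against $e_1$ in step $t$ is $-r_{t,1}/16$. This is at least $1/32$ for $t>T/4$, and at least $-\alpha/8=-2^{-12}$ before. Summing over $t$ gives regret $\Omega(T)$. ∎
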